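\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Mt}{\mathcal{M}}
\newcommand{\Osf}{\mathsf{O}}
\newcommand{\nsf}{\mathsf{n}}
\newcommand{\ep}{\epsilon}
\newcommand{\NL}{\mathsf{NL}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\EXPSPACE}{\mathsf{EXPSPACE}}

\title{On the existence of local observers for decentralized state inference
and fault diagnosis/prediction of discrete-event systems}
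\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Co-detectability, co-diagnosability, and co-predictability are properties of a
discrete-event system together with a given set of local observers. In this
paper, we ask whether a finite-state automaton (FSA) admits \emph{any} set of
local observers for which such a property holds. An observer is attached to at
most $r$ events and sees their labels; the number of observers is not limited.
For co-detectability we admit only observers that see an event of every reachable
cycle, since otherwise the question is vacuous. We prove that all three existence
problems are $\EXPSPACE$-complete. For deterministic FSAs, hardness holds when all
observable events have distinct labels and $r$ is part of the input, and also when
there are two labels and no bound $r$. With a single label, the problem is
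$\NP$-complete for co-detectability and $\Pi_2^p$-complete for the other two
properties. We also study how many observers are needed when there is no bound
$r$. If $m_\sigma$ events carry label $\sigma$, then for co-diagnosability and
co-predictability the worst-case number is exactly
$\prod_\sigma(2^{m_\sigma}-1)$. For each of the three properties, some FSA with
$m$ observable events and $O(m)$ states needs $2^{m-4}$ observers, and for
co-detectability and co-diagnosability its best achievable delay exceeds
$2^{2^{m-4}}$.

\medskip
\noindent\textbf{Keywords} Discrete-event system $\cdot$ Local observer $\cdot$
Co-detectability $\cdot$ Co-diagnosability $\cdot$ Co-predictability $\cdot$
Sensor selection $\cdot$ Complexity
\end{abstract}

\section{Background}

\subsection{Decentralized state inference and fault diagnosis/prediction}

An observer of a discrete-event system (DES) usually sees only part of what
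happens. It may nevertheless be able to determine the current state
(\emph{detectability} \cite{Shu2007}), to conclude that a fault has occurred
(\emph{diagnosability} \cite{Sampath1995}), or to announce that a fault is
unavoidable (\emph{predictability} \cite{Genc2009}). In a decentralized setting,
several local observers work without communicating, and on each run one of them
has to succeed. This gives \emph{co-diagnosability} \cite{Debouk2000,Qiu2006},
\emph{co-predictability} \cite{Kumar2010}, and \emph{co-detectability}. We use the
definitions of Zhang \cite{Zhang2020}, who treats the three properties in one model
of finite-state automata (FSAs). In that model the FSA carries a labeling function,
and a local observer is a subset of the observable events, of which it sees the
labels.

\subsection{Choosing the local observers}

Suppose that a system fails one of these properties. Adding observers never does
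harm, so a designer will want to know whether adding enough of them can help.
\emph{Is there any set of local observers for which the property holds? If so, how
many observers are needed, and how long does one have to wait for their answer?}

If all events have distinct labels and an observer may watch all of them, then
the global observer is the best choice, and the question is a centralized one.
This is no longer so when an observer has a limited number of inputs. In the model
of \cite{Zhang2020} there is a second reason. When two events share a label, an
observer attached to just one of them knows which one has occurred, and the global
observer does not. A set of local observers can therefore be strictly better than
the global observer (Example~\ref{ex:small}). We show that either reason alone
makes the question $\EXPSPACE$-complete.

\subsection{Literature review and an idea of using observers as memory cells}

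For a \emph{given} set of observers, verifying co-diagnosability is
$\PSPACE$-complete \cite{Cassez2012}. It is shown in \cite{Zhang2020} that verifying
co-predictability is $\PSPACE$-complete, and that verifying co-detectability is
$\coNP$-hard and in $\PSPACE$. The three centralized properties are in $\NL$
\cite[Theorems 3 and 9]{Zhang2020}, \cite{Berard2018}. Work on other ways of combining
local decisions, such as \cite{Tripakis2021,Takai2026,Yin2026}, also takes the
observers as given. Choosing what to observe is the subject of sensor selection
\cite{Yoo2002,Jiang2003,Cassez2008}. There, deciding whether \emph{one} observer with
at most $r$ events makes a system diagnosable is $\NP$-complete \cite{Yoo2002}. We
have found no study of the existence of a set of observers of unrestricted size.
$\EXPSPACE$-completeness is known for some properties of modular DESs
\cite{Masopust2019}, where the system is a product of many automata. In the present
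paper the system is one explicitly given FSA.

The idea of our lower bound is that an FSA with $m$ events has $2^m$ possible
observers, each of which can be made responsible for one cell of an exponentially
long tape. Two ingredients come from earlier work. The reductions in
\cite{Cassez2012,Zhang2020} let each observer confuse a faulty branch with a normal
branch that simulates one automaton of an intersection problem. Barcel\'o, Libkin,
and Reutter \cite[Theorem 1]{Barcelo2013} prove that it is $\EXPSPACE$-complete to
decide whether some word matches a regular expression with variables under all
valuations, and they obtain doubly exponentially long witnesses. Our
Lemma~\ref{lem:guarded} is a variant of their hardness result, which we prove in the
form that we need. The new part is to turn valuations into observers. All
observers have to share a single normal branch, and every subset of events that
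does not encode a valuation has to be made useless. For co-detectability, the
state also has to be determined on all the auxiliary runs that this creates.

\subsection{Contributions}

Let $r$ be the maximal number of events per observer. For co-detectability, all
results concern \emph{prompt} observers, which see an event of every reachable
cycle. Our contributions are as follows (see Tab.~\ref{tab:results}).
\begin{enumerate}
\item The three existence problems are $\EXPSPACE$-complete. They are hard for
deterministic FSAs with distinct labels when $r$ is part of the input, and for
deterministic FSAs with two labels when there is no bound $r$
(Theorem~\ref{thm:expspace}).
\item Without a bound $r$, we determine for every labeling function the exact
worst-case number of observers needed for co-diagnosability and co-predictability
(Theorem~\ref{thm:exact}). For all three properties, FSAs of linear size can need one
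sixteenth of all possible observers. For co-detectability and co-diagnosability they
can force a doubly exponential delay (Theorem~\ref{thm:size}).
\item With a single label, the existence problem is $\NP$-complete for
co-detectability and $\Pi_2^p$-complete for the other two properties
(Theorems~\ref{thm:unarydet} and~\ref{thm:unaryfault}).
\end{enumerate}

\begin{table}[ht]
\centering\small
\begin{tabular}{lcccl}
\hline\hline
 & co-detectability & co-diagnosability & co-predictability & \\
\hline
distinct labels, no bound & in $\NL$ & in $\NL$ & in $\NL$ & Cor.~\ref{cor:NL}\\
one label & $\NP$-c. & $\Pi_2^p$-c. & $\Pi_2^p$-c. &
Thms.~\ref{thm:unarydet}, \ref{thm:unaryfault}\\
two labels, no bound & $\EXPSPACE$-c. & $\EXPSPACE$-c. & $\EXPSPACE$-c. &
Thm.~\ref{thm:expspace}\\
distinct labels, $r$ in the input & $\EXPSPACE$-c. & $\EXPSPACE$-c. &
$\EXPSPACE$-c. & Thm.~\ref{thm:expspace}\\
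\hline
\end{tabular}
\caption{Complexity of the existence of local observers (``c.'' means complete).}
\label{tab:results}
\end{table}

Section~\ref{sec:pre} fixes the model, Section~\ref{sec:main} contains the results
and their proofs, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:pre}

We write $\ep$ for the empty word, $[i,j]$ for the integers from $i$ to $j$, and
$s'\sqsubset s$ if $s'$ is a finite prefix of $s$, possibly $s$ itself. Two words are
\emph{incomparable} if neither is a prefix of the other. For a set $A$ of letters,
$|s|_A$ is the number of occurrences of letters of $A$ in $s$.

\subsection{Finite-state automata}

An FSA is a tuple $\Scal=(X,T,X_0,\delta,\Sigma,\ell)$ with finite sets $X$ of states,
$T$ of events, and $\Sigma$ of labels, a nonempty set $X_0\subset X$ of initial
states, transitions $\delta\subset X\times T\times X$, and a labeling function
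$\ell:T\to\Sigma\cup\{\ep\}$. The set of \emph{observable} events is
$T_o=\ell^{-1}(\Sigma)$. We put $m=|T_o|$ and assume $\Sigma=\ell(T_o)$. The FSA has
\emph{distinct labels} if $\ell$ is injective on $T_o$.

A \emph{run} is a transition sequence starting in $X_0$. The event sequences of the
finite and infinite runs form $L(\Scal)$ and $L^\omega(\Scal)$, respectively. Cycles
have positive length. The FSA is \emph{deterministic} if $|X_0|=1$ and every state has
at most one outgoing transition for each event. It is \emph{deadlock-free} if every
state has an outgoing transition, and \emph{prompt} if every reachable cycle contains
an observable event.

Given a set $T_f\subset T$ of faulty events, a sequence is \emph{normal} if it contains
none of them. Deleting the faulty transitions of $\Scal$ gives $\Scal^\nsf$. A state is
\emph{safe} if an infinite normal transition sequence starts from it.

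\subsection{Local observers}

A \emph{local observer} is a set $A\subset T_o$. Its labeling function is
$O_A(t)=\ell(t)$ for $t\in A$ and $O_A(t)=\ep$ otherwise, extended letter by letter to
sequences. We call $O_A(s)$ the \emph{$A$-observation} of $s$. The estimate
$\Mt_A(\Scal,\sigma)$ is the set of last states of the finite runs with
$A$-observation $\sigma$. The observer $A$ is \emph{prompt} if every reachable cycle
contains an event of $A$.

\begin{definition}[\cite{Zhang2020}]\label{def:props}
Let $\Osf$ be a nonempty set of local observers and $k$ a natural number. With
\emph{delay} $k$, the FSA $\Scal$ is
\begin{enumerate}[(i)]
\item \emph{$\Osf$-co-detectable} if for every $s\in L^\omega(\Scal)$ there is
$A\in\Osf$ such that $|\Mt_A(\Scal,\sigma)|=1$ for all $\sigma\sqsubset O_A(s)$ with
$|\sigma|\ge k$;
\item \emph{$(\Osf,T_f)$-co-diagnosable} if for all $ss'\in L(\Scal)$ with
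$s\in T^*T_f$ and $|s'|\ge k$ there is $A\in\Osf$ such that no normal
$s''\in L(\Scal)$ satisfies $O_A(s'')=O_A(ss')$;
\item \emph{$(\Osf,T_f)$-co-predictable} if for every $s\in L(\Scal)\cap T^*T_f$ there
are a normal $s'\sqsubset s$ and $A\in\Osf$ such that no normal $uv\in L(\Scal)$
satisfies $O_A(u)=O_A(s')$ and $|v|\ge k$.
\end{enumerate}
A property holds if it holds with some delay.
\end{definition}

All three properties are preserved when $\Osf$ is enlarged.

\subsection{Composition of estimates}

We use a determinized form of the concurrent composition of \cite{Zhang2020}. The
graph $\Ecal(\Scal,\Osf)$ has the vertices $(x,(Z_A)_{A\in\Osf})$ with $x\in X$ and
$Z_A\subset X$. Their number is
\[
V=|X|\,2^{|X||\Osf|}.
\]
A vertex is initial if $x\in X_0$ and $Z_A=\Mt_A(\Scal,\ep)$ for all $A$. Each
transition $(x,t,x')$ gives an edge from $(x,(Z_A)_A)$ to $(x',(Z'_A)_A)$. Here
$Z'_A=Z_A$ if $t\notin A$; otherwise $Z'_A$ is the set of states reached from $Z_A$ by
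sequences with $A$-observation $\ell(t)$. Thus runs of $\Scal$ correspond to paths
from initial vertices, and after the event sequence $s$ one has
$Z_A=\Mt_A(\Scal,O_A(s))$. The graph $\Ecal^\nsf(\Scal,\Osf)$ is defined likewise,
except that the sets $Z_A$ are computed in $\Scal^\nsf$. Its first component still
moves in $\Scal$.

\section{Main results}\label{sec:main}

\subsection{Existence of local observers}

\subsubsection{Formulation}

The observer $A=\emptyset$ makes every FSA co-detectable with delay $1$, because it
never receives an output. We exclude such vacuous answers by requiring promptness.

\begin{definition}
Fix one of the three properties and a \emph{capacity} $r\le m$. A local observer $A$
is \emph{admissible} if $|A|\le r$ and, in the case of co-detectability, $A$ is prompt.
A \emph{solution} is a nonempty set of admissible observers for which the property
holds. If $r=m$, we say that there is \emph{no capacity bound}.
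\end{definition}

\begin{problem}[OBSERVER EXISTENCE, for a fixed property]\label{prob:exist}
\

INSTANCE: An FSA $\Scal$, a capacity $r$, and, for the two fault properties, a set
$T_f$.

QUESTION: Is there a solution?
\end{problem}

\begin{example}\label{ex:small}
Let $\Scal$ generate the prefixes of $faau^\omega$, $fbbu^\omega$, and $uabu^\omega$,
where $f$ and $u$ are unobservable, $T_f=\{f\}$, and $\ell(a)=\ell(b)\ne\ep$. The global
observer $\{a,b\}$ receives two equal outputs in all three cases and never diagnoses
the fault. The observer $\{a\}$ diagnoses it on the first sequence only, and $\{b\}$ on
the second only. Hence $\{\{a\},\{b\}\}$ is a solution for co-diagnosability, while no
single observer is.
\end{example}

\subsubsection{Equivalent condition}

A solution exists if and only if the set of all admissible observers is one. To test
this set, we use the following counterpart of the conditions in \cite{Zhang2020}.

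\begin{proposition}\label{prop:cond}
Let $\Osf$ be a nonempty set of local observers. All paths below start at an initial
vertex.
\begin{enumerate}[(i)]
\item Let all $A\in\Osf$ be prompt. Then $\Scal$ is not $\Osf$-co-detectable if and only
if some infinite path of $\Ecal(\Scal,\Osf)$ completes a cycle and from then on
visits, for each $A\in\Osf$, a vertex with $|Z_A|>1$.
\item $\Scal$ is not $(\Osf,T_f)$-co-diagnosable if and only if some path of
$\Ecal^\nsf(\Scal,\Osf)$ takes a faulty transition and later a cycle on which all
$Z_A$ are nonempty.
\item $\Scal$ is not $(\Osf,T_f)$-co-predictable if and only if some normal path of
$\Ecal^\nsf(\Scal,\Osf)$ reaches a vertex at which $x$ enables a faulty event and
every $Z_A$ contains a safe state.
\end{enumerate}
If the property in (i) or (ii) holds, then it holds with delay $V$.
\end{proposition}

\begin{proof}
(i) Given such a path, repeat its cycle $k$ times. By promptness, each $A$ receives at
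least $k$ outputs before its vertex with $|Z_A|>1$, so delay $k$ fails. Conversely, let
delay $V$ fail on an infinite run. On the corresponding path, each $A$ has $|Z_A|>1$
after at least $V$ outputs, hence after at least $V$ edges. The first $V$ edges contain
a cycle.

(ii) The set $Z_A$ is nonempty exactly when some normal run has the current
$A$-observation. Repeating the cycle therefore refutes every delay. Conversely, if delay
$V$ fails, then some path has at least $V$ edges after a fault and ends with all $Z_A$
nonempty. These edges contain a cycle. An empty $Z_A$ stays empty, so all $Z_A$ are
nonempty on that cycle.

(iii) Let such a path have event sequence $w$, and let $s$ be $w$ followed by an enabled
faulty event. Take a normal $s'\sqsubset s$ and $A\in\Osf$. Some normal run with
$A$-observation $O_A(w)$ ends in a safe state. It has a prefix with $A$-observation
$O_A(s')$, and this prefix has arbitrarily long normal continuations. So every delay
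fails. Conversely, suppose there is no such path. Given $s\in L(\Scal)\cap T^*T_f$, let
$s'$ be its longest normal prefix. For some $A$, the set $\Mt_A(\Scal^\nsf,O_A(s'))$
contains no safe state. No normal sequence of length $|X|$ starts from this set, so the
property holds with delay $|X|$.
\end{proof}

Call an observer \emph{full} if it contains an event of each label. With
$m_\sigma=|\ell^{-1}(\sigma)|$, the number of full observers is
\[
\nu(\ell)=\prod_{\sigma\in\Sigma}(2^{m_\sigma}-1).
\]

\begin{proposition}\label{prop:full}
If there is no capacity bound and a solution exists, then there is a solution consisting
of full observers.
\end{proposition}

\begin{proof}
Replace each observer $A$ of a solution by the full observer $\hat A$, obtained by adding
all observable events whose labels do not occur in $A$. Erasing these labels from
$O_{\hat A}(s)$ gives $O_A(s)$. Hence sequences with equal $\hat A$-observations have
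equal $A$-observations, which proves the claim for the two fault properties.

For co-detectability, $\hat A$ is prompt, and
$\emptyset\ne\Mt_{\hat A}(\Scal,O_{\hat A}(s))\subset\Mt_A(\Scal,O_A(s))$ for all
$s\in L(\Scal)$. Any $|X|$ consecutive transitions of a run contain a cycle, hence an
event of $A$. So $|O_{\hat A}(s)|\ge k|X|$ implies $|O_A(s)|\ge k$, and a delay $k$ can
be replaced by $k|X|$.
\end{proof}

\begin{corollary}\label{cor:NL}
For distinct labels and no capacity bound, Problem~\ref{prob:exist} is in $\NL$ for each
property.
\end{corollary}

\begin{proof}
The only full observer is $T_o$. For this observer alone, the three properties are in
$\NL$ \cite[Theorems 3 and 9]{Zhang2020}, \cite{Berard2018}. Promptness is in
$\mathsf{coNL}=\NL$.
\end{proof}

\subsubsection{Complexity analysis}

For the lower bound, we start from automata whose transitions depend on a hidden vector
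$y\in\{0,1\}^n$, where $n\ge1$.

\begin{definition}
A \emph{guarded automaton} $\Ncal$ has a finite set of states, including an initial state
$q_0$ and a terminal state $\bot\ne q_0$, and an alphabet $\Gamma=[1,g]$ with a
distinguished letter $\#$. Its transitions are tuples $(q,\gamma,\varphi,q')$ with
$\gamma\in\Gamma$ and a \emph{guard} $\varphi$, which is $\mathsf{true}$,
$\mathsf{false}$, $y_j$, or $\neg y_j$ for some $j\in[1,n]$. We require that $q'=\bot$
if and only if $\gamma=\#$, and that $\bot$ is the only state without outgoing
transitions.

We say that $\Ncal_y$ \emph{reads} $w$ if some path from $q_0$ spells $w$ and all its
guards are true under $y$. A word is \emph{common} if $\Ncal_y$ reads it for every $y$.
The automaton is \emph{bounded} if it has finitely many common words.
\end{definition}

A missing outgoing transition can always be supplied with the guard $\mathsf{false}$, and
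we do so without mention. We write $\Gamma_0=\Gamma\setminus\{\#\}$.

\begin{lemma}[cf.\ \cite{Barcelo2013}]\label{lem:guarded}
Deciding whether a guarded automaton has a common word ending in $\#$ is
$\EXPSPACE$-hard, even if the automaton is promised to be bounded.
\end{lemma}

\begin{proof}
Fix a language in $\EXPSPACE$. From an input we can compute in polynomial time a number
$n$, in unary, and a deterministic one-tape Turing machine with the input built into its
rules. The machine starts at cell $0$ of a blank tape, moves its head at each step, stays
within the cells $[0,2^n-1]$, and halts. It accepts if and only if the input is in the
language.

A \emph{record} is an $n$-bit address $i$, least significant bit first, followed by one
letter naming a rule. We also regard $y$ as an address. When reading the $j$-th address
bit, $\Ncal$ branches on the guards $y_j$ and $\neg y_j$, and so learns $y_j$. With
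constantly many states for each position $j$, it can thus determine which of $i=0$,
$i=y$, $i=y+1$, and $i=y-1$ hold.

Between records, $\Ncal_y$ stores a machine state, a tape symbol, and an
\emph{expectation}, which is ``$i=0$'', ``$i=y+1$'', ``$i=y-1$'', or none. Initially
these are the start state, the blank, and ``$i=0$''. It reads a record with address $i$
if and only if the expectation is met, the rule starts in the stored state, and, in case
$i=y$, the rule scans the stored symbol. It then stores the new machine state. If $i=y$,
it also stores the written symbol and expects $y+1$ or $y-1$ according to the head
movement. If $i\ne y$, it keeps the symbol and has no expectation. The letter $\#$ is
read between records exactly when the stored state is accepting. This automaton has
polynomial size.

Suppose a sequence of records describes the first steps of the computation. Then every
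$\Ncal_y$ stores the current machine state and the content of cell $y$. At least one
$\Ncal_y$ has an expectation, and every expectation is the current head position. So a
further record is read by all $\Ncal_y$ if and only if it describes the next step. By
induction, the common sequences of records are exactly those describing initial segments
of the computation. Hence $\Ncal$ is bounded, and a common word ends in $\#$ if and only
if the machine accepts.
\end{proof}

We now turn a guarded automaton $\Ncal$ into FSAs. We do this in two settings at once.
Each setting specifies observable events, a capacity, observers $A_y$ for
$y\in\{0,1\}^n$, one more observer $A_*$, a set of words called \emph{traps}, and a
\emph{test word} $\tau(\varphi)$ for each guard. In both settings, $\ell(a)=a$,
$\ell(b)=b$, and
\[
\pi=aba,\qquad \tau(\mathsf{true})=b,\qquad \tau(\mathsf{false})=bb,\qquad
\tau(\neg y_j)=be_j .
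\]

\medskip
\noindent\emph{Setting I (two labels, no capacity bound).} The observable events are
$a,b,c,d,e_1,\dots,e_n$, with $\ell(c)=a$ and $\ell(d)=\ell(e_j)=b$. Thus $r=m=n+4$. We put
\[
A_y=\{a,b\}\cup\{e_j\mid y_j=1\},\qquad A_*=T_o,\qquad \tau(y_j)=e_j .
\]
The traps are $ba$, $aa$, $cba$, and $ada$.

\medskip
\noindent\emph{Setting II (distinct labels).} The observable events are $a,b,c,d$, the
events $e_j,\bar e_j$ for $j\in[1,n]$, and a set $P$ of $n+2$ padding events. Each is its
own label. Thus $m=3n+6$. We put $r=2n+4$ and
\[
A_y=\{a,b\}\cup P\cup\{e_j\mid y_j=1\}\cup\{\bar e_j\mid y_j=0\},\qquad
A_*=T_o\setminus P,\qquad \tau(y_j)=b\bar e_j .
\]
The traps are $t\pi$ for $t\in\{a,b\}\cup P$, and $e_j\bar e_j\pi$ for $j\in[1,n]$.

\begin{lemma}\label{lem:settings}
In both settings, $|A_y|\le r$, $|A_*|\le r$, and the following hold.
\begin{enumerate}[(i)]
\item If $|A|\le r$ and $A$ is none of the $A_y$, then $O_A(\rho)=O_A(\pi)$ for some trap
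$\rho$.
\item $O_{A_y}(dd\pi)=O_{A_y}(\pi)=aba$, and $O_{A_y}(\rho)$ is incomparable with $aba$
for every trap $\rho$.
\item $O_{A_*}(dd\pi)$ is incomparable with $O_{A_*}(\pi)$ and with $O_{A_*}(\rho)$ for
every trap $\rho$.
\item $O_{A_y}(\tau(\varphi))$ does not contain $a$, and it equals $b$ if and only if
$\varphi$ is true under $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
The size bounds and (iv) are immediate from the definitions.

Consider Setting I. For (i), take $ba$ if $a\notin A$, and $aa$ if $b\notin A$. Otherwise
$A$ contains $c$ or $d$, and we take $cba$ or $ada$, respectively. The
$A_y$-observations of the traps are $ba$ and $aa$, which gives (ii). The
$A_*$-observation of $dd\pi$ starts with $bb$, and those of $\pi$ and the traps are $aba$,
$ba$, and $aa$. This gives (iii).

Consider Setting II. If $A$ misses some $t\in\{a,b\}\cup P$, take $t\pi$. If it misses
both $e_j$ and $\bar e_j$, take $e_j\bar e_j\pi$. Otherwise $A$ contains some $A_y$, and
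$|A_y|=r$ forces $A=A_y$. This gives (i). The $A_y$-observation of a trap is $aba$
preceded by one letter, which gives (ii). The $A_*$-observations in (iii) are nonempty,
and only that of $dd\pi$ starts with $d$.
\end{proof}

Encode a letter $\gamma\in\Gamma$ by $h(\gamma)=b\,a\,b^\gamma a$, and extend $h$ to
words. The FSA $\Scal_1$ consists of three parts.
\begin{itemize}
\item The \emph{main part} has states $p$ and $p_\#$. For each $\gamma\in\Gamma_0$, a path
spelling $h(\gamma)$ leads from $p$ to $p$. A path spelling $h(\#)$ leads from $p$ to
$p_\#$. These paths share their common prefixes. The state $p_\#$ has a self-loop with
event $a$.
\item The \emph{checking part} contains the states of $\Ncal$. Number the transitions
leaving each state $q$ from $1$ on. If the $i$-th one is $(q,\gamma,\varphi,q')$, add a
path from $q$ to $q'$ spelling
\begin{equation}\label{eq:block}
c^{\,i-1}d\;\tau(\varphi)\;a\,b^\gamma a .
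\end{equation}
We call such a path a \emph{block}. Blocks leaving $q$ share their initial $c$'s and are
otherwise disjoint, apart from their ends. The state $\bot$ has self-loops with events $a$
and $b$.
\item The \emph{entry part} consists of the initial state $x_0$ and the paths
\[
x_0\xrightarrow{\,f\,\pi\,}p,\qquad
x_0\xrightarrow{\,u\,dd\pi\,}q_0,\qquad
x_0\xrightarrow{\,u_\rho\,\rho\,}\bot\quad(\rho\text{ a trap}),
\]
with disjoint interiors. Here $f$, $u$, and the $u_\rho$ are distinct unobservable events.
\end{itemize}
In $\Scal_1$ we put $T_f=\{f\}$. To obtain $\Scal_2$, replace the self-loop at $p_\#$ by a
transition to $\bot$ with a new unobservable event $f'$, and put $T_f=\{f'\}$. We use
$\Scal_1$ for co-detectability and co-diagnosability, and $\Scal_2$ for co-predictability.

Both FSAs are deterministic and deadlock-free, and they are constructed in polynomial
time. Every cycle contains $a$ or $b$, so both FSAs are prompt and all $A_y$ and $A_*$ are
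admissible. Because of the self-loops at $\bot$, every prompt observer contains $a$ and $b$.

A nonempty run is a \emph{main}, \emph{checking}, or \emph{trap} run according to whether
its first event is $f$, $u$, or some $u_\rho$. Checking runs and trap runs are normal, and
they avoid the main part.

\begin{lemma}\label{lem:key}
Let $w\in\Gamma_0^*\cup\Gamma_0^*\#$ and $|A|\le r$.
\begin{enumerate}[(i)]
\item If $A=A_y$ and $\Ncal_y$ does not read $w$, then every run whose $A$-observation has
the prefix $aba\,h(w)$ is a main run.
\item In all other cases, some checking run or trap run has the $A$-observation
$O_A(\pi h(w))$. If $w$ ends in $\#$, this run can be chosen to end at $\bot$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Trap runs are excluded by Lemma~\ref{lem:settings}(ii). Suppose a checking run has an
$A_y$-observation with the prefix $aba\,h(w)$. Its entry path yields $aba$. We show by
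induction on $j\le|w|$ that its first $j$ blocks form a path of $\Ncal$ that spells
$w_1\dots w_j$, has only true guards, and yields $h(w_1\dots w_j)$.

Suppose this holds for some $j<|w|$. As $w_1\dots w_j$ does not contain $\#$, the run is
not at $\bot$, so it goes on with a block \eqref{eq:block}. This block yields
$O_{A_y}(\tau(\varphi))\,ab^\gamma a$. By Lemma~\ref{lem:settings}(iv), this word contains
exactly two $a$'s, the second of which comes from the last event of the block. The word
$h(w_{j+1})$ also ends with its second $a$. Hence the block is completed and the two words
are equal. Thus $\varphi$ is true under $y$, and $\gamma=w_{j+1}$. For $j=|w|$ we find that
$\Ncal_y$ reads $w$, a contradiction.

(ii) If $A=A_y$ and $\Ncal_y$ reads $w$, follow the blocks of a path that reads $w$. If $A$
is none of the $A_y$, follow the trap given by Lemma~\ref{lem:settings}(i), and then spell
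$h(w)$ on the self-loops at $\bot$.
\end{proof}

\begin{proposition}\label{prop:reduction}
Let $\Ncal$ be bounded. In both settings, and for each of the three properties, the
following hold.
\begin{enumerate}[(i)]
\item If no common word ends in $\#$, then $\{A_y\mid y\in\{0,1\}^n\}\cup\{A_*\}$ is a
solution.
\item For each $w\in\Gamma_0^*$, every solution contains some $A_y$ such that $\Ncal_y$
does not read $w\#$.
\item If $w\in\Gamma_0^*$ is common, then no solution for co-detectability or
co-diagnosability has a delay $k\le|w|$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Choose $J\ge1$ such that no word of length $J$ is common, and put $k=3+J(g+3)$.
Consider a main run of $\Scal_1$ with at least $k$ events after $f$. Within these $k$
events it completes either $J$ code words or the code word of $\#$. So it starts with
$f\pi h(v)$, where $v\in\Gamma_0^*\cup\Gamma_0^*\#$ is not common and $|\pi h(v)|\le k$.
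Choose $y$ such that $\Ncal_y$ does not read $v$. By Lemma~\ref{lem:key}(i), from the
$k$-th output on, the $A_y$-observation is produced by main runs only. These are exactly
the faulty runs, so $\Scal_1$ is co-diagnosable with delay $k$.

For co-detectability we treat the three kinds of infinite runs. Note that $k\ge6$ and that
an entry path has at most five observable events. Hence any run with at least $k$ outputs
has completed its entry path.
\begin{itemize}
\item On a main run, use $A_y$ as above. After $f$, a main run uses only $a$ and $b$, which
$A_y$ sees and distinguishes. So the observation determines the state.
\item On a trap run, use any $A_y$. By Lemma~\ref{lem:settings}(ii), every run with the same
observation of length at least $k$ is a trap run. So the estimate is $\{\bot\}$.
\item On a checking run, use $A_*$. By Lemma~\ref{lem:settings}(iii), every run with the
same observation of length at least $k$ is a checking run. All events of the checking part
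belong to $A_*$. A state of this part has either one outgoing event, or the two events
$c,d$, or the two events $a,b$. In each pair the labels differ, so the observation
determines the state.
\end{itemize}

In $\Scal_2$, a normal run ending in a state that enables $f'$ has the event sequence
$f\pi h(w\#)$ with $w\in\Gamma_0^*$. Some $\Ncal_y$ does not read $w\#$. By
Lemma~\ref{lem:key}(i), the estimate of $A_y$ in $\Scal_2^\nsf$ is then $\{p_\#\}$, and
$p_\#$ is not safe. Co-predictability follows from Proposition~\ref{prop:cond}(iii).

(ii) Let $\Osf$ be a nonempty set of admissible observers that contains no such $A_y$. By
Lemma~\ref{lem:key}(ii), for each $A\in\Osf$ some normal run ending at $\bot$ has the same
$A$-observation as $f\pi h(w\#)$. Since $\bot$ is safe, $\Scal_2$ is not co-predictable by
Proposition~\ref{prop:cond}(iii).

In $\Scal_1$, both runs can be continued by $a^k$ for every $k$. This refutes
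co-diagnosability. If $A$ is prompt, then $a\in A$. So along $f\pi h(w\#)a^\omega$ the
estimate of $A$ contains both $p_\#$ and $\bot$ after arbitrarily many outputs. This refutes
co-detectability.

(iii) The run $f\pi h(w)$ ends at $p$ and extends to an infinite run. By
Lemma~\ref{lem:key}(ii), each admissible observer confuses it with a normal run ending
outside the main part. It has more than $|w|$ events after $f$, and a prompt observer sees
all of them. So both properties fail with any delay $k\le|w|$.
\end{proof}

\begin{theorem}\label{thm:expspace}
For each of the three properties, Problem~\ref{prob:exist} is $\EXPSPACE$-complete. It is
$\EXPSPACE$-hard for deterministic, deadlock-free, prompt FSAs with unobservable faults, in
each of the following cases:
\begin{enumerate}[(I)]
\item there are two labels and no capacity bound;
\item the labels are distinct and the capacity is part of the input.
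\end{enumerate}
\end{theorem}

\begin{proof}
List the set $\Osf$ of all admissible observers, and reject if it is empty. Since
$|\Osf|\le2^m$, a vertex of $\Ecal(\Scal,\Osf)$ or $\Ecal^\nsf(\Scal,\Osf)$ takes
$O(|X|2^m)$ bits. A path as in Proposition~\ref{prop:cond} can be guessed edge by edge
while storing constantly many vertices. In case (i) we also store one bit per observer, and
we certify that the path is infinite by closing a second cycle. By Savitch's theorem
\cite{Savitch1970}, the search can be done deterministically in exponential space.

By Proposition~\ref{prop:reduction}(i) and (ii), the instance built from a bounded $\Ncal$
has a solution if and only if no common word ends in $\#$. Hardness follows from
Lemma~\ref{lem:guarded}, as $\EXPSPACE$ is closed under complement.
\end{proof}

\subsection{Number of local observers and delay}

\subsubsection{Formulation}

We next ask how large a smallest solution can be, and how large its delay must be. We first
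fix only the labeling function, and then also restrict the number of states. The following
lemma reduces the two fault properties to a condition on finite languages. It will be used
again in Section~\ref{sec:unary}.

\subsubsection{Equivalent condition}

\begin{lemma}\label{lem:KD}
Let $K,D\subset T_o^*$ be nonempty finite languages given by acyclic deterministic finite
automata, where $D$ is prefix-closed. In polynomial time one can construct a deterministic
FSA with observable events $T_o$, the given labels, and two unobservable events $v,v'$,
such that the following are equivalent for every nonempty $\Osf$:
\begin{enumerate}[(i)]
\item the FSA is $(\Osf,\{v\})$-co-diagnosable;
\item the FSA is $(\Osf,\{v'\})$-co-predictable;
\item for every $s\in K$ there is $A\in\Osf$ with $O_A(s)\notin O_A(D)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Remove the useless states of both automata, and let $u$ be a third unobservable event. From
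a new initial state $x_0$, the event $u$ leads to the initial state of the automaton for
$D$, and $v$ leads to that of the automaton for $K$. From each accepting state for $K$, the
event $v'$ leads to a new state $x_1$. Add self-loops with event $u$ at $x_1$ and at all
states for $D$.

Let $v$ be the fault. The $A$-observations of the normal runs form $O_A(D)$. The
sufficiently long faulty sequences have the form $vsv'u^i$ with $s\in K$, and every $i$
occurs for every $s$. So (i) is equivalent to (iii).

Let $v'$ be the fault. The normal runs that end in a state enabling it have the sequences
$vs$ with $s\in K$. The safe states reached by normal runs are $x_0$ and the states for
$D$, and the $A$-observations of these runs form $O_A(D)$. So (ii) is equivalent to (iii)
by Proposition~\ref{prop:cond}(iii).
\end{proof}

\subsubsection{Worst-case analysis}

\begin{theorem}\label{thm:exact}
Fix a nonempty set $T_o$ of observable events and their labels, and let there be no
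capacity bound. Consider co-diagnosability or co-predictability. Over all FSAs with these
observable events that have a solution, the maximal size of a smallest solution is exactly
\[
\nu(\ell)=\prod_{\sigma\in\Sigma}(2^{m_\sigma}-1).
\]
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{prop:full}. For the lower bound, let
$\sigma_1,\dots,\sigma_\kappa$ be the labels and $C_i=\ell^{-1}(\sigma_i)$. For
$E\subset C_i$, fix a word $\alpha_E$ that contains each event of $E$ exactly $2m-|E|$
times and no other event. Then $|\alpha_E|\le m^2$. For different nonempty
$E,F\subset C_i$ we claim that
\begin{equation}\label{eq:concave}
|\alpha_E|_F=|E\cap F|\,(2m-|E|)\;<\;|F|\,(2m-|F|)=|\alpha_F|_F .
\end{equation}
If $|E|>|F|$, this follows from $|E\cap F|\le|F|$. If $|E|\le|F|$, then
\[
|E\cap F|(2m-|E|)\le|E|(2m-|E|)\le|F|(2m-|F|),
\]
because $j(2m-j)$ is strictly increasing on $[0,m]$. Equality in both steps would give
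$E\subset F$ and $|E|=|F|$. This proves \eqref{eq:concave}.

For nonempty $E$, let $\beta_E$ be $\alpha_E$ followed by one more event of $E$. By
\eqref{eq:concave}, for all $F\subset C_i$, including $F=\emptyset$,
\begin{equation}\label{eq:beta}
|\beta_E|_E>|\alpha_F|_E,\qquad\text{and}\qquad
|\beta_E|_F\le|\alpha_F|_F\ \text{ if }F\ne E .
\end{equation}

Let $K$ consist of the words $s_A=\beta_{A\cap C_1}\cdots\beta_{A\cap C_\kappa}$ for all
full $A$. Let $D$ consist of the words $w_1\cdots w_\kappa$ with $w_i\in C_i^*$ and
$|w_i|\le m^2+1$, in which at least one $w_i$ is a prefix of some $\alpha_F$. The language
$D$ is prefix-closed, since taking a prefix either shortens only $w_\kappa$ or makes
$w_\kappa$ empty. The $B$-observation of such a word is
$\sigma_1^{|w_1|_B}\cdots\sigma_\kappa^{|w_\kappa|_B}$.

The first inequality in \eqref{eq:beta} shows that $O_A(s_A)\notin O_A(D)$. Now let
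$B\ne A$ be any observer, and choose $i$ with $B\cap C_i\ne A\cap C_i$. By the second
inequality, the $i$-th factor of $s_A$ can be replaced by a prefix of $\alpha_{B\cap C_i}$
with the same number of events of $B$. The resulting word lies in $D$, so
$O_B(s_A)\in O_B(D)$. Hence the solutions for the FSA of Lemma~\ref{lem:KD} are exactly the
sets that contain all full observers.
\end{proof}

The FSAs in this proof are large. The next theorem shows that, for two labels, linear size
is enough to come within a constant factor of the bound $2^m$. It also covers
co-detectability.

\begin{theorem}\label{thm:size}
For each of the three properties and each $n\ge1$, there is an instance whose FSA is
deterministic, deadlock-free, and prompt, has $O(n)$ states and transitions, and satisfies
the following.
\begin{enumerate}[(i)]
\item A solution exists, and every solution has at least $2^n$ observers.
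\item For co-detectability and co-diagnosability, every delay of every solution exceeds
$2^{2^n}$.
\end{enumerate}
The instance can be chosen with two labels and $r=m=n+4$, or with distinct labels,
$m=3n+6$, and $r=2n+4$. Conversely, for these two properties, every solution of any instance
has at most $2^m$ observers and works with delay $|X|\,2^{|X|2^m}$.
\end{theorem}

\begin{proof}
The last sentence follows from Proposition~\ref{prop:cond}.

We define a guarded automaton over four letters, written $0,1,+,\#$. It reads records
consisting of an $n$-bit address $i$ followed by $+$ or $\#$. As in Lemma~\ref{lem:guarded},
$\Ncal_y$ compares $i$ with $y$ bit by bit. It also stores one bit, which is initially $0$.
The last letter of a record is treated as follows.
\begin{itemize}
\item If $y<i$, then $+$ can be read only when the stored bit is $1$, and the bit becomes $0$.
\item If $y=i$, then $+$ can be read only when the stored bit is $0$, and the bit becomes $1$.
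\item If $y>i$, then $+$ can always be read, and the bit is kept.
\item The letter $\#$ can be read if and only if $y\ne i$.
\end{itemize}
This automaton has $O(n)$ states, each with at most four outgoing transitions. Hence blocks
have bounded length, and $\Scal_1$ and $\Scal_2$ have $O(n)$ states and transitions in both
settings.

Regard the stored bits of all $\Ncal_y$ as a binary counter with $2^n$ digits. A record
ending in $+$ is read by all $\Ncal_y$ exactly when $i$ is the position of the lowest zero,
and it then increments the counter. A record ending in $\#$ is not read by $\Ncal_i$. So
$\Ncal$ is bounded and no common word ends in $\#$. By Proposition~\ref{prop:reduction}(i),
a solution exists.

The single record consisting of the address $y$ and $\#$ is read by $\Ncal_{y'}$ for all
$y'\ne y$. By Proposition~\ref{prop:reduction}(ii), every solution contains $A_y$. This holds
for all $2^n$ vectors $y$, which proves (i). Finally, counting up to the maximum gives a
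common word of length $(n+1)(2^{2^n}-1)\ge2^{2^n}$. So
Proposition~\ref{prop:reduction}(iii) proves (ii).
\end{proof}

\begin{remark}
It is remarked after Definition~2 of \cite{Zhang2020} that co-detectability amounts to
centralized strong detectability as soon as one local observer sees all observable events.
For distinct labels and prompt observers this follows from Proposition~\ref{prop:full}. It
fails when labels are shared. In Setting I of Theorem~\ref{thm:size}, the solution given by
Proposition~\ref{prop:reduction}(i) contains $A_*=T_o$, but $\{T_o\}$ is not a solution.
\end{remark}

\subsection{A single label}\label{sec:unary}

\subsubsection{Formulation}

In this subsection $\Sigma=\{\sigma\}$. Then $O_A(s)=\sigma^{|s|_A}$, so a local observer
merely counts the occurrences of its events. We show that Problem~\ref{prob:exist} then lies
in the polynomial hierarchy. Thus the two labels in Theorem~\ref{thm:expspace}(I) cannot be
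reduced to one, unless that hierarchy equals $\EXPSPACE$, which the space hierarchy theorem
rules out.

\subsubsection{Equivalent condition}

For an observer $A$, let $\mu_A$ be the supremum of $|s|_A$ over the normal runs. Let
$\mu'_A$ be the supremum over the normal runs that end in a safe state, with
$\sup\emptyset=-\infty$. Both values can be computed in polynomial time. They are $\infty$ if
a relevant cycle contains an event of $A$, and otherwise they are longest-path values in a
graph without cycles of positive weight.

\begin{proposition}\label{prop:unary}
Let there be a single label, and let $\Osf$ be nonempty.
\begin{enumerate}[(i)]
\item If all $A\in\Osf$ are prompt, then $\Scal$ is $\Osf$-co-detectable if and only if it is
$\{A\}$-co-detectable for some $A\in\Osf$.
\item $\Scal$ is not $(\Osf,T_f)$-co-diagnosable if and only if there is a run
\[
x_0\xrightarrow{s}x_1\xrightarrow{t}x_2\xrightarrow{s'}x_3\xrightarrow{z}x_3
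\]
with $t\in T_f$, $z\ne\ep$, and $|s|,|s'|,|z|\le|X|$, such that each $A\in\Osf$ satisfies
either $\mu_A=\infty$, or $|z|_A=0$ and $|sts'|_A\le\mu_A$.
\item $\Scal$ is not $(\Osf,T_f)$-co-predictable if and only if there is a normal run
$x_0\xrightarrow{s}x$ with $|s|\le|X|$ such that $x$ enables a faulty event and
$|s|_A\le\mu'_A$ for all $A\in\Osf$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) A prompt observer sees $\sigma^\omega$ on every infinite run. Whether it succeeds with
delay $k$ therefore does not depend on the run.

(ii), (iii) Normal runs are closed under prefixes, and so are normal runs ending in a safe
state. Hence $\Mt_A(\Scal^\nsf,\sigma^j)$ is nonempty if and only if $j\le\mu_A$, and it
contains a safe state if and only if $j\le\mu'_A$. The condition in (ii) says that
$|sts'z^i|_A\le\mu_A$ for all $i$ and $A$, so it refutes every delay. Conversely, the path of
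Proposition~\ref{prop:cond}(ii) gives such a run, except for the length bounds, because its
cycle can be repeated. Likewise, (iii) without the length bound is
Proposition~\ref{prop:cond}(iii). To obtain the bounds, delete cycles from $s$ and $s'$, and
shorten $z$ to a simple cycle through $x_3$. This increases no count.
\end{proof}

\subsubsection{Complexity analysis}

\begin{theorem}\label{thm:unarydet}
For a single label, Problem~\ref{prob:exist} for co-detectability is $\NP$-complete. It is
$\NP$-hard for deterministic FSAs without a capacity bound.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:unary}(i), it suffices to guess one observer. Its admissibility and
its co-detectability can be checked in polynomial time, the latter by
\cite[Theorem 3]{Zhang2020}.

For hardness we use the following $\NP$-complete problem \cite{Schaefer1978}: given
three-element subsets of $\{e_1,\dots,e_n\}$, is there a set meeting each of them in exactly
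one element? Take the observable events $a,e_1,\dots,e_n$ and a cycle
$z_0\xrightarrow{a}z_1\xrightarrow{a}z_2\xrightarrow{a}z_0$. Connect the initial state to
$z_0$ by one path spelling $a$, and by one path spelling the three events of each given
subset $C$. Start each of these paths with an additional unobservable event of its own.

An observer $A$ is prompt if and only if $a\in A$. After $k\ge4$ outputs, the estimate of such
an observer consists of $z_{k-1}$ and the states $z_{k-|A\cap C|}$, with indices modulo $3$.
As $0\le|A\cap C|\le3$, this is a singleton if and only if $|A\cap C|=1$ for all $C$.
\end{proof}

\begin{theorem}\label{thm:unaryfault}
For a single label, Problem~\ref{prob:exist} is $\Pi_2^p$-complete both for co-diagnosability
and for co-predictability. It is $\Pi_2^p$-hard for deterministic FSAs without a capacity
bound.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:unary} to the set of all admissible observers. There is no
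solution if and only if some run of polynomial length satisfies, for every admissible $A$, a
condition that can be checked in polynomial time. So the problem is in $\Pi_2^p$.

Let $\psi(\xi,\eta)$ be a disjunction of terms with three literals each, where $\xi$ and
$\eta$ are tuples of Boolean variables, $n$ variables in total. It is $\Pi_2^p$-complete to
decide whether for every $\xi$ some $\eta$ makes $\psi$ false
\cite{Stockmeyer1976,Wrathall1976}. Take as observable events the $2n$ literals and one more
event $a$.

For each assignment $\xi$, let the word $s_\xi$ consist of $aa$, then the $\xi$-literals that
are true under this assignment, and then both literals of every $\eta$-variable, in a fixed
order of the variables. Let $K$ be the set of these words. Let $D$ be the set of prefixes of
the following words:
\begin{enumerate}[(a)]
\item one word containing each literal once;
\item $(\eta_j\bar\eta_j)^{n+1}$ for each variable $\eta_j$;
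\item $a^{n+1}$;
\item $a^{n-1}\lambda\lambda'\lambda''$ for each term $\lambda\wedge\lambda'\wedge\lambda''$.
\end{enumerate}
Both languages have acyclic deterministic automata of polynomial size. By
Lemma~\ref{lem:KD}, a solution exists if and only if for every $\xi$ there is $A$ with
\begin{equation}\label{eq:beats}
|s_\xi|_A>|w|_A\quad\text{for all words $w$ in (a)--(d).}
\end{equation}

If $\psi(\xi,\eta)$ is false, let $A$ consist of $a$ and all literals that are true under
$(\xi,\eta)$. Then $|s_\xi|_A=n+2$, while $|w|_A\le n+1$ for all words in (a)--(d). So
\eqref{eq:beats} holds.

Conversely, suppose \eqref{eq:beats} holds. By (a), we have $a\in A$. Since
$|s_\xi|\le2n+2$, (b) shows that $A$ contains at most one literal of each $\eta$-variable.
Hence $|s_\xi|_A\le n+2$, and (c) forces equality. So $A$ contains all true $\xi$-literals and
exactly one literal of each $\eta$-variable, which defines an assignment $\eta$. A term that
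is true under $(\xi,\eta)$ would give a word $w$ in (d) with $|w|_A=n+2$. Therefore
$\psi(\xi,\eta)$ is false.
\end{proof}

\section{Conclusion}\label{sec:conc}

We studied whether an FSA admits any set of local observers that makes it co-detectable (with
prompt observers), co-diagnosable, or co-predictable. With distinct labels and no capacity
bound, the question reduces to the centralized one. Allowing either a capacity bound or two
shared labels makes it $\EXPSPACE$-complete. The reason is that exponentially many observers
can be indispensable, and together they can simulate an exponentially long tape. With a single
label, the three problems fall to the first two levels of the polynomial hierarchy.

Two questions remain. Theorem~\ref{thm:exact} gives the exact worst-case number of observers
only for the two fault properties; for co-detectability we have the upper bound $\nu(\ell)$ and
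the lower bound of Theorem~\ref{thm:size}. Also, our hardness proof for distinct labels uses a
capacity that grows with the input. For a fixed capacity there are only polynomially many
observers, so the algorithm of Theorem~\ref{thm:expspace} runs in polynomial space. We have not
classified the individual fixed capacities.

\end{document}
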